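\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}
\title[Decentralization by trading under PoS]{Decentralization by Trading under the Proof-of-Stake Protocol\\ -- the Median Rule and a Capacity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how decentralized a Proof-of-Stake (PoS) blockchain can be kept by trading, when $K$ participants trade with each other under a common rate limit and the block lottery is modeled by its Wright--Fisher diffusion approximation. For every smooth reward schedule, the best rule is to sell at full capacity above the median stake and to buy at full capacity below it. This rule can be coupled with any other market-clearing rule so that, almost surely, its $k$ largest participants hold no more stake, for every $k$ and at all times. When the inflation rate and the capacity (as a fraction of supply) are constant, the best long-run Nakamoto coefficient is governed by one ratio $\theta$ of capacity to lottery variance. As $K\to\infty$, it is of order $1$ for $\theta<1$, of order $\sqrt K$ for $\theta=1$, and of order $K$ for $\theta>1$.

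For price takers with common concave utilities (a continuum of them with initial stakes of finite variance, or finitely many without lottery noise), the median rule is a competitive equilibrium. It is the only one if the running utility is strictly concave, so the equilibrium stake distribution then does not depend on the utilities, the discount rate or the horizon. In the continuum with constant positive parameters, its Gini coefficient tends to $3\theta/(4\theta^2-1)$ if $\theta>1$, and to $1$ otherwise.
\end{abstract}

\maketitle

\textit{Key words}: Proof of Stake (PoS) protocol, decentralization, market clearing, stochastic control, majorization, rank-based diffusion, phase transition.

\section{Introduction}

A Proof-of-Stake (PoS) blockchain chooses the validator of each block by a lottery whose odds are proportional to stake, and pays the winner in new stake. Its security requires that no small group own a large part of the supply. A standard measure of this is the \emph{Nakamoto coefficient}, the least number of participants who together own more than half of the stakes. Both the lottery and the market move stakes around, and one would like to know where they lead.

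Without trading, the shares form a P\'olya urn. They are martingales \cite{RS21}, their dispersion depends on the reward schedule \cite{Fanti19}, and rewards that grow fast enough end in a randomly chosen monopolist \cite{Tang22}. Tang and Yao \cite{TY} introduced trading at a bounded rate and solved the problem of one participant facing an exogenous price. They left for later work the interaction among participants, in particular equilibrium, social welfare and the role of a market maker. Tang \cite{Tang23,Tang26} then asked whether trading decentralizes the protocol in the long run. For a mean field model with price impact, \cite{Tang26} proves well-posedness on a short horizon and gives numerical evidence of decentralization. Other centralizing forces, such as unequal reward rates \cite{BGR24} and outside investors \cite{Per26}, are not considered here.

This paper takes up these questions in the bounded-rate model of \cite{TY}. We require the market to clear, and we retain the fluctuations of the lottery in diffusion form. All participants have the same trading capacity, whatever their holdings. The results concern the \emph{median rule}: everyone above the median stake sells at full capacity, and everyone below it buys at full capacity.

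Our first result is that the median rule is optimal path by path (Theorem \ref{thm:main}). Any market-clearing rule can be coupled with it so that, for all $k$ and $t$ at once, the $k$ largest participants hold no more under the median rule. This holds for each $K$ and each smooth reward schedule. No preferences enter, so the bound applies to the outcome of any game or market design that respects clearing and the capacity.

Next we take a constant inflation rate $\rho$, with $\lambda$ blocks per unit time, and let each participant trade at most a fraction $c$ of the supply per unit time. The long run is then decided by
\[
\theta=\frac{2c\lambda}{\rho^2}.
\]
We find the law of the best attainable long-run Nakamoto coefficient (Theorem \ref{thm:long}). As $K\to\infty$ it is of order $1$, $\sqrt K$ or $K$, according as $\theta<1$, $\theta=1$ or $\theta>1$ (Corollary \ref{coro:phase}). Below the threshold, a bounded number of participants hold the majority, however many join and however they trade. The same threshold holds for the Herfindahl index in the discrete urn with small rewards (Proposition \ref{prop:urn}).

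Finally, we show that a competitive market follows the median rule. For a continuum of price takers with common concave utilities and initial stakes of finite variance, the rule is an equilibrium on every horizon, and it is the only one if the running utility is strictly concave (Theorem \ref{thm:eq}). With constant parameters, the stake distribution converges to a double Pareto law if $\theta>1$, and its Gini coefficient tends to one if $\theta\le1$ (Theorem \ref{thm:gini}). Without lottery noise, as in \cite{TY}, we obtain the $K$-participant equilibrium allocation in closed form (Corollary \ref{coro:det}).

Several ingredients come from earlier work. With constant parameters, the optimally controlled shares are a rank Jacobi process of Itkin and Larsson \cite{IL21}, whose invariant density we use. Uniqueness and ergodicity of the ranked process are proved in \cite{IL24} under a condition that here reads $\theta\ge1$. The invariant law is also that of a rank-based Brownian system \cite{PP08}, and its Poisson--Dirichlet transition is due to Chatterjee and Pal \cite{CP10}; see \cite{BM00} for a related wealth condensation. Our coupling uses the white noise equation of Dawson and Li \cite{DL12}. It is in the spirit of comparison arguments for one-dimensional control \cite{IW77}, for queues \cite{Win77} and for competing Brownian particles \cite{Sar19}. Mean field prices determined by clearing appear in \cite{GS21}. What is new is the optimality over all trading rules, which turns the transition of one process into a limit for all markets, and the identification of the optimal rule with the equilibrium.

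Section \ref{sc2} sets up the model, and Section \ref{sc3} proves the optimality of the median rule. Section \ref{sc4} treats constant inflation. Section \ref{sc5} is devoted to equilibrium, and Section \ref{sc6} concludes.

\section{Model Formulation}
\label{sc2}

We use the following notation.
\begin{itemize}[label={--},itemsep=3pt]
\item For $\kappa\ge0$, $[z]_\kappa:=(-\kappa)\vee(z\wedge\kappa)$.
\item $\Delta:=\{y\in\R_+^K:\sum_k y_k=1\}$, where $K\ge2$, and $a_k:=k\wedge(K-k)$ for $0\le k\le K$.
\item $y^\downarrow=(y_{(1)},\dots,y_{(K)})$ is the decreasing rearrangement of $y$, and $S_k(y):=y_{(1)}+\dots+y_{(k)}$. We write $z\prec y$ (majorization) if $S_k(z)\le S_k(y)$ for all $k$.
\item $H(y):=\sum_k y_k^2$ is the Herfindahl index. For $0<q\le\frac12$, $\mathcal N_q(y):=\min\{k:S_k(y)>q\}$ is the Nakamoto coefficient at level $q$.
\item $\mu\cx\mu'$ means $\int f\,d\mu\le\int f\,d\mu'$ for all convex $f$.
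\item $E_1,E_2,\dots$ are independent standard exponentials, $\Gamma_k:=E_1+\dots+E_k$, and $\Gamma_0:=0$.
\end{itemize}

Let $N(t)$ be the supply, $X_k(t)$ the stakes of participant $k$, and $\nu_k(t)$ the trading rate, with $|\nu_k(t)|\le\overline\nu(t)$. In terms of the shares $Y_k:=X_k/N$ and the rates $u_k:=\nu_k/N$, the dynamics $X_k'=\nu_k+\frac{N'}{N}X_k$ of \cite{TY} become $Y_k'=u_k$.

These dynamics average out the lottery. With $\lambda$ rounds per unit time, each round issues a fraction $\varepsilon\approx N'/(\lambda N)$ of the supply. It changes $Y_k$ by $\varepsilon(1_{\{J=k\}}-Y_k)$, where the winner $J$ equals $k$ with probability $Y_k$. These increments have mean zero and covariance $\varepsilon^2(\delta_{jk}Y_j-Y_jY_k)$. We keep this covariance in the model, and set
\[
c(t):=\frac{\overline\nu(t)}{N(t)},\qquad \sigma^2(t):=\frac{1}{\lambda}\Big(\frac{N'(t)}{N(t)}\Big)^2 .
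\]
The choice $\sigma\equiv0$ gives the dynamics of \cite{TY}. The following is assumed throughout.

\begin{assump}
The supply $N$ is positive and continuous, and $c,\sigma:\R_+\to\R_+$ are continuous.
\end{assump}

A \emph{market} is a continuous adapted $\Delta$-valued process $Y$ together with a progressively measurable process $u$, on any filtered probability space, such that
\begin{equation}
\label{eq:Y}
dY_k=u_k\,dt+dM_k,\qquad d\langle M_j,M_k\rangle=\sigma^2(t)(\delta_{jk}Y_j-Y_jY_k)\,dt
\end{equation}
for continuous martingales $M_k$, and
\begin{equation}
\label{eq:feas}
|u_k(t)|\le c(t)\quad\text{for all }k,\qquad \sum_{k=1}^K u_k(t)=0 .
\end{equation}
The rule $u$ may depend on the whole past, on prices and on outside randomness. A participant whose stake reaches zero may buy again. Staying out from then on, as in \cite{TY}, is one possible choice of $u$.

For $y\in\Delta$ put
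\begin{equation}
\label{eq:D}
D(y):=\min_{m}\sum_k|y_k-m|=S_{\lfloor K/2\rfloor}(y)+S_{\lceil K/2\rceil}(y)-1 .
\end{equation}
The minimum is attained at any median $m$ of $y$. If $m$ is a median of $Y(t)$, then \eqref{eq:feas} gives
\[
u\cdot Y=\sum_k u_k(Y_k-m)\ge-cD(Y).
\]
Equality holds exactly when $u_k=-c\,\sgn(Y_k-m)$ for all $k$ with $Y_k\ne m$. A \emph{median market} is a market for which equality holds $dt\otimes d\PP$-a.e.

Two identities will be used repeatedly. By It\^o's formula, every market satisfies
\begin{equation}
\label{eq:H}
\frac{d}{dt}\E H(Y)=\sigma^2\big(1-\E H(Y)\big)+2\E(u\cdot Y).
\end{equation}
Next, let $y=y^\downarrow\in\Delta$, and let $r\in\R^K$ have partial sums $R_k$, with $R_K=1$. Summation by parts gives
\begin{equation}
\label{eq:abel}
H(y)-H(r)=|y-r|^2+2\sum_{k=1}^{K-1}(r_k-r_{k+1})\big(S_k(y)-R_k\big).
\end{equation}
In particular, $|y^\downarrow-z^\downarrow|^2\le H(y)-H(z)$ whenever $z\prec y$.

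We also need the version of the median rule for a single trading date.

\begin{lemma}
\label{lem:clip}
Let $\mu$ be a law on $\R_+$ with finite mean, and let $\kappa\ge0$. There is $m\ge0$ such that the \emph{clipping map} $\Phi(x):=x+[m-x]_\kappa$ preserves the mean of $\mu$. This map is nondecreasing and $1$-Lipschitz, and it maps $\R_+$ into $\R_+$. If $\kappa>0$, then $m$ is a median of the image of $\mu$ under $\Phi$.
\end{lemma}

\begin{proof}
The function $m\mapsto\int[m-x]_\kappa\,d\mu$ is continuous, is nonpositive at $0$, and tends to $\kappa$. So it has a zero. The properties of the map are clear. Points with $\Phi(x)<m$ gain $\kappa$, and the others lose at most $\kappa$. Hence $\mu(\Phi<m)\le\frac12$ when $\kappa>0$, and likewise $\mu(\Phi>m)\le\frac12$.
\end{proof}

\section{The Decentralization Problem}
\label{sc3}

Each measure of concentration defines a control problem for \eqref{eq:Y}--\eqref{eq:feas}, with a degenerate HJB equation in $K-1$ dimensions. The following theorem solves them together.

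\begin{theorem}
\label{thm:main}
Fix the law of the initial shares.
\begin{itemize}[itemsep=3pt]
\item[(i)] A median market $Y^*$ exists, and the law of the ranked process $Y^{*\downarrow}$ is the same for all median markets.
\item[(ii)] For every market $Y$ there is, on an extension of its probability space, a process $Z$ with the law of $Y^{*\downarrow}$ such that, almost surely,
\[
S_k(Z(t))\le S_k(Y(t))\qquad\text{for all }k\text{ and all }t\ge0 .
\]
\item[(iii)] If a market $Y$ satisfies $\E H(Y(t))=\E H(Y^*(t))$ for all $t$, then it is a median market.
\end{itemize}
\end{theorem}

Before the proof, we record what this says about security and welfare.

\begin{corollary}
Among all markets with a given initial law, a median market
\begin{itemize}[itemsep=3pt]
\item[(i)] stochastically maximizes $\mathcal N_q(Y(t))$ for all $t,q$, and also the first time at which some $k$ participants hold more than a fraction $q$, for all $k,q$;
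\item[(ii)] maximizes the social welfare
\[
\sum_k\E\Big[\int_0^Te^{-\beta t}\ell(X_k(t))\,dt+e^{-\beta T}h(X_k(T))\Big]
\]
for all $T,\beta$ and all continuous concave $\ell,h$.
\end{itemize}
\end{corollary}

\begin{proof}
Each of these path functionals can only increase when $Y(t)$ is replaced by $Z(t)\prec Y(t)$. For (ii) this is the Hardy--Littlewood--P\'olya inequality \cite{MOA11}.
\end{proof}

Payments are absent from the welfare because they cancel when the market clears.

The median rule plainly lowers each $S_k$ as fast as possible at a given instant. The difficulty is that trades also change the future noise, and that $S_k$ is pushed upward whenever ranks $k$ and $k+1$ collide. Many ranks can collide at zero, where the noise degenerates. We avoid analyzing the collisions by building a penalized system that lies below every market. Identity \eqref{eq:H}, which has no collision terms, then shows that a median market attains this lower bound in the limit.

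\subsection{Ranked dynamics and a lower bound}

A \emph{white noise} $W$ is a cylindrical Brownian motion on $L^2[0,1]$ relative to the given filtration. For $s\in\R$ let $\bar s:=0\vee(s\wedge1)$ and $\varphi_s:=1_{[0,\bar s]}-\bar s\in L^2[0,1]$. Then
\begin{equation}
\label{eq:phi}
\|\varphi_s-\varphi_{s'}\|^2=|\bar s-\bar s'|-|\bar s-\bar s'|^2\le|s-s'| .
\end{equation}

\begin{lemma}
\label{lem:rank}
For every market $Y$ there is, on an extension of the space, a white noise $W$ such that $S_k:=S_k(Y(t))$ satisfies
\begin{equation}
\label{eq:S}
dS_k=-c\,a_k\,dt+\sigma\langle\varphi_{S_k},dW\rangle+dA_k,\qquad 1\le k\le K-1,
\end{equation}
with $A_k$ continuous and nondecreasing. We then say that $Y$ is \emph{driven by} $W$.
\end{lemma}

\begin{proof}
Rank the participants, breaking ties by index. If participant $j$ has rank $k$, let $I_j:=(S_{k-1},S_k]$ and $\psi_j:=1_{I_j}-Y_j$. Then $\langle\psi_i,\psi_j\rangle=\delta_{ij}Y_i-Y_iY_j$. So the operator $\Psi f:=\sigma(\langle\psi_j,f\rangle)_{j\le K}$ satisfies $d\langle M\rangle=\Psi\Psi^*dt$.

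Let $\Psi^+$ be its pseudo-inverse and $W'$ an independent white noise, and put
\[
dW:=\Psi^+dM+(I-\Psi^+\Psi)\,dW'.
\]
By L\'evy's characterization $W$ is a white noise, and $dM_j=\sigma\langle\psi_j,dW\rangle$.

Let $\iota(t)\in\{0,1\}^K$ indicate the $k$ top-ranked participants. For $t<t'$,
\[
S_k(Y(t'))-S_k(Y(t))\ge\iota(t)\cdot\big(Y(t')-Y(t)\big).
\]
Since $\iota$ is bounded and progressively measurable, any time interval has a sequence of partitions along which the left-endpoint step approximations converge to $\iota$ in $L^2(dt\otimes d\PP)$. Summing along these partitions shows that $S_k-\int\iota\cdot dY$ is nondecreasing. Finally, $\iota\cdot dM=\sigma\langle\varphi_{S_k},dW\rangle$, and $\iota\cdot u\ge-ca_k$ by \eqref{eq:feas}.
\end{proof}

For a vector $R=(R_0,\dots,R_K)$ with $R_0=0$ and $R_K=1$, put
\[
w_k(R):=(R_{k-1}+R_{k+1}-2R_k)^+\quad(1\le k\le K-1),\qquad w_0=w_K:=0 .
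\]
For $n\ge1$ and an $\mathcal F_0$-measurable $y_0\in\Delta$, consider the penalized system
\begin{equation}
\label{eq:R}
dR_k=\big(-c\,a_k+n\,w_k(R)\big)dt+\sigma\langle\varphi_{R_k},dW\rangle,\qquad R_k(0)=S_k(y_0).
\end{equation}

\begin{lemma}
\label{lem:comp}
Equation \eqref{eq:R} has a unique solution $R^n$, which is a measurable function of $(y_0,W)$. If $Y$ is a market driven by $W$ and $y_0\prec Y(0)$, then almost surely $R^n_k(t)\le S_k(Y(t))$ for all $k$ and $t$.
\end{lemma}

\begin{proof}
The coefficients are continuous and of linear growth. So a weak solution $R$ exists, and it has all moments. Let $R'$ be either a second solution with the same data, or the process $(S_k(Y))_k$. In the latter case $w_k(R')=0$, since $k\mapsto S_k$ is concave. In both cases, therefore, $R'$ satisfies the differential equation in \eqref{eq:R} up to a nondecreasing term.

Put $d_k:=R_k-R'_k$, so that $d_k(0)\le0$. By \eqref{eq:phi}, $d\langle d_k\rangle\le\sigma^2|d_k|\,dt$. Hence $d_k$ has no local time at $0$ \cite[Lemma IX.3.3]{RY99}. On $\{d_k>0\}$ we have $w_k(R)-w_k(R')\le d_{k-1}^++d_{k+1}^+$. Tanaka's formula now gives
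\[
\E\sum_kd_k^+(t)\le2n\int_0^t\E\sum_kd_k^+(s)\,ds,
\]
so $R\le R'$ by Gronwall's lemma. This proves the comparison and pathwise uniqueness. Strong existence follows from the Yamada--Watanabe theorem \cite{Kur14}.
\end{proof}

The next lemma is the key step.

\begin{lemma}
\label{lem:key}
Let $Y$ be a median market driven by $W$, and take $y_0=Y(0)$. For each $T$ there is $C$ such that, for all large $n$,
\[
\E\int_0^T\sum_k\big|S_k(Y(t))-R^n_k(t)\big|^2dt\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $R=R^n$, $r_k:=R_k-R_{k-1}$, $y:=Y^\downarrow$, and $w_k=w_k(R)=(r_{k+1}-r_k)^+$. Constants $C$ do not depend on $n$.

{\bf Step 1}: the penalty is small. Take expectations in \eqref{eq:R}, and use $R_k(T)\le1$ from Lemma \ref{lem:comp}. This gives
\begin{equation}
\label{eq:w1}
\E\int_0^T\sum_kw_k\,dt\le C/n .
\end{equation}
The process $R_{k-1}+R_{k+1}-2R_k$ starts at a nonpositive value and has a bounded diffusion coefficient. Its drift is $n(w_{k-1}+w_{k+1}-2w_k)$ plus a bounded term. Moreover,
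\begin{align*}
\sum_{k=1}^{K-1}w_k^2(2w_k-w_{k-1}-w_{k+1})&=\sum_{k=0}^{K-1}(w_{k+1}^2-w_k^2)(w_{k+1}-w_k)\\
&\ge\sum_{k=0}^{K-1}|w_{k+1}-w_k|^3\ge K^{-3}\sum_kw_k^3 .
\end{align*}
It\^o's formula for $\sum_kw_k^3$ therefore yields
\[
0\le\E\sum_kw_k^3(T)\le\E\int_0^T\sum_k\big(-3nK^{-3}w_k^3+C(w_k+w_k^2)\big)dt .
\]
Since $w_k^2\le w_k+w_k^3$, \eqref{eq:w1} gives $\E\int_0^T\sum_kw_k^3\,dt\le Cn^{-2}$ for large $n$. By the Cauchy--Schwarz inequality and \eqref{eq:w1},
\begin{equation}
\label{eq:w2}
\E\int_0^T|w|^2dt\le Cn^{-3/2}.
\end{equation}

{\bf Step 2}: the Herfindahl indices are close. The drift of $H(r)$ has three parts. By \eqref{eq:D} and Lemma \ref{lem:comp}, trading contributes
\[
-2c\sum_kr_k(a_k-a_{k-1})=-2c\big(R_{\lfloor K/2\rfloor}+R_{\lceil K/2\rceil}-1\big)\ge-2cD(Y).
\]
The penalty contributes $2n\sum_kr_k(w_k-w_{k-1})=-2n|w|^2$. For the noise, put $\tilde r_k:=\bar R_k-\bar R_{k-1}$, so that $\sum_k\tilde r_k=1$ and $|\tilde r_k|\le|r_k|$. By \eqref{eq:phi}, the noise contributes
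\[
\sigma^2\sum_k\big(|\tilde r_k|-\tilde r_k^2\big)\ge\sigma^2\big(1-H(r)\big).
\]
On the other hand, $Y$ satisfies \eqref{eq:H} with $u\cdot Y=-cD(Y)$. So $g:=\E H(y)-\E H(r)$ satisfies $g(0)=0$ and $g'\le-\sigma^2g+2n\E|w|^2$. By \eqref{eq:w2}, $g\le Cn^{-1/2}$ on $[0,T]$.

{\bf Step 3}: conclusion. In \eqref{eq:abel} we have $r_k-r_{k+1}\ge-w_k$ and $0\le S_k(y)-R_k\le\sqrt K|y-r|$. Hence
\[
|y-r|^2\le H(y)-H(r)+2K|w|\,|y-r|,
\]
and so $|y-r|^2\le2\big(H(y)-H(r)\big)+4K^2|w|^2$. Take expectations, integrate in time, and apply Step 2 and \eqref{eq:w2}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first construct a median market. For $\delta>0$, let $u^\delta(t,y)$ minimize $u\cdot y+\frac\delta2|u|^2$ subject to \eqref{eq:feas}. This function is continuous, and
\begin{equation}
\label{eq:almost}
u^\delta(t,y)\cdot y\le-c(t)D(y)+\delta Kc(t)^2/2 .
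\end{equation}
It has the form $u_k^\delta=[(m-y_k)/\delta]_{c(t)}$ with $m\ge\min_jy_j$. Thus $u^\delta_k\ge0$ when $y_k=0$. So the generator of \eqref{eq:Y} with this feedback obeys the positive maximum principle on $\Delta$, and a corresponding market $Y^\delta$ exists \cite[Theorem 4.5.4]{EK86}.

Let $U^\delta:=\int_0^\cdot u^\delta dt$. The coefficients are locally bounded uniformly in $\delta$, so the laws of $(Y^\delta,U^\delta)$ are tight. Any limit $(Y,U)$ as $\delta\to0$ is a market, with $u=U'$. The variations of $U^\delta$ are locally uniformly bounded, so $\int Y^\delta\cdot dU^\delta$ converges jointly to $\int Y\cdot dU$. By \eqref{eq:almost}, the limit is a median market.

Now let $W$ be any white noise and $y_0$ any $\mathcal F_0$-measurable point of $\Delta$. By Lemma \ref{lem:comp}, the joint law of $(R^n)_{n\ge1}$ depends only on the law of $y_0$. Let $Y^*$ be any median market with that initial law, and apply Lemmas \ref{lem:rank} and \ref{lem:key} to it. It follows that $R^n$ converges in $L^2(\Omega\times[0,T])$ for each $T$. Its limit has a continuous version $(S_k(Z))_k$, where $Z=Z[y_0,W]$ has the law of $Y^{*\downarrow}$. Since $Z$ does not depend on the choice of $Y^*$, this proves (i).

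Letting $n\to\infty$ in Lemma \ref{lem:comp} and using path continuity, we get
\begin{equation}
\label{eq:dom}
Z[y_0,W](t)\prec Y(t)\ \text{ for all }t,\quad\text{if $Y$ is driven by $W$ and }y_0\prec Y(0).
\end{equation}
With $y_0=Y(0)$ this is (ii).

Under the hypothesis of (iii), \eqref{eq:abel} gives $Y^\downarrow=Z$. Comparing \eqref{eq:H} for $Y$ and for $Y^*$ then gives $\E(u\cdot Y)=-c\,\E D(Y)$ for a.e.\ $t$. So $Y$ is a median market.
\end{proof}

\section{Constant Inflation: the Capacity Threshold}
\label{sc4}

\subsection{The long run}

Let $N(t)=Ne^{\rho t}$ and $\overline\nu(t)=cN(t)$, with constants $\rho,c>0$. Then $\sigma^2=\rho^2/\lambda$ is constant, and we put
\[
\theta:=\frac{2c}{\sigma^2}.
\]
Without trading, \eqref{eq:H} gives $\E H(Y(t))\to1$, which means monopoly. To describe what trading can achieve, let $d:=\lfloor K/2\rfloor$ and consider the $K$ weights
\begin{equation}
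\label{eq:weights}
e^{E_1/\theta},\dots,e^{E_d/\theta},\quad1,\quad e^{-E_{d+1}/\theta},\dots,e^{-E_{K-1}/\theta}.
\end{equation}
Let $\zeta^K\in\Delta$ be obtained by ranking these weights and dividing by their sum.

\begin{theorem}
\label{thm:long}
Let $c,\sigma>0$ be constant, and let the initial shares be arbitrary.
\begin{itemize}[itemsep=3pt]
\item[(i)] For a median market, the quadratic Wasserstein distance between the laws of $Y^{*\downarrow}(t)$ and $\zeta^K$ is at most $2e^{-\sigma^2t/2}$.
\item[(ii)] For every market and all $k,q$,
\[
\limsup_{t\to\infty}\PP\big(\mathcal N_q(Y(t))>k\big)\le\PP\big(\mathcal N_q(\zeta^K)>k\big).
\]
For a median market, the limit exists and equals the right side.
\end{itemize}
\end{theorem}

\begin{proof}
We use the following result of \cite[Sections 3.1--3.2]{IL21}. Suppose $\alpha_1+\dots+\alpha_K=0$ and $\alpha_k+\dots+\alpha_K>0$ for $k\ge2$. Then \eqref{eq:Y} has a stationary weak solution in which rank $k$ has drift $\sigma^2\alpha_k/2$, and its invariant density on $\Delta$ is proportional to $\prod_ky_{(k)}^{\alpha_k-1}$.

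Take $\alpha_k=-\theta(a_k-a_{k-1})$. The tail sums are $\theta a_{k-1}>0$, and the solution is a median market. In the coordinates $g_k:=\log(y_{(k)}/y_{(k+1)})$, the measure $dy/\prod_ky_k$ is a multiple of Lebesgue measure, and
\[
\prod_ky_{(k)}^{\alpha_k}=\exp\Big(-\theta\sum_ka_kg_k\Big).
\]
So the $g_k$ are independent exponentials with rates $\theta a_k$. Apply R\'enyi's representation of exponential order statistics on each side of rank $d+1$. It shows that the ranked invariant law is that of $\zeta^K$.

Let $Y$ be any market, driven by $W$, and let $Z^\circ:=Z[(\frac1K,\dots,\frac1K),W]$. By \eqref{eq:dom}, $Z^\circ\prec Y$, and hence $D(Z^\circ)\le D(Y)$. If $Y$ is a median market, \eqref{eq:abel} and \eqref{eq:H} give
\[
\E|Y^\downarrow(t)-Z^\circ(t)|^2\le\E H(Y(t))-\E H(Z^\circ(t))\le e^{-\sigma^2t}.
\]
Applying this to $Y^*$ and to the stationary median market proves (i). It also shows that $Z^\circ(t)$ converges in law to $\zeta^K$. Part (ii) follows, because $\{\mathcal N_q>k\}=\{S_k\le q\}$ and $\PP(S_k(\zeta^K)=q)=0$.
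\end{proof}

Thus $\mathcal N_q(\zeta^K)$ is the best long-run Nakamoto coefficient. For $\theta>1$, let $\pi_\theta$ be the double Pareto law with density
\begin{equation}
\label{eq:pi}
\frac{\theta}{2x}\Big(\frac{x}{m}\wedge\frac{m}{x}\Big)^{\theta},\qquad x>0,
\end{equation}
where $m=m_\theta:=1-\theta^{-2}$. It has median $m_\theta$ and mean one.

\begin{corollary}
\label{coro:phase}
Fix $\theta>0$ and $0<q\le\frac12$, and let $K\to\infty$.
\begin{itemize}[itemsep=3pt]
\item[(i)] If $\theta<1$, then $\mathcal N_q(\zeta^K)$ is tight, and $\zeta^K$ converges in law to the Poisson--Dirichlet distribution $\mathrm{PD}(\theta,0)$.
\item[(ii)] If $\theta=1$, then $\mathcal N_q(\zeta^K)/K^q$ and its reciprocal are tight.
\item[(iii)] If $\theta>1$, then, in probability,
\[
\frac{\mathcal N_q(\zeta^K)}{K}\longrightarrow\frac12\Big(\frac{2q\theta}{\theta+1}\Big)^{\theta/(\theta-1)}.
\]
\end{itemize}
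\end{corollary}

\begin{proof}
The $d$ largest weights in \eqref{eq:weights} have the law of $((\Gamma_{d+1}/\Gamma_k)^{1/\theta})_{k\le d}$. After a common rescaling they are $\Gamma_k^{-1/\theta}$, and the remaining weights sum to at most $K\Gamma_{d+1}^{-1/\theta}$.

(i) This remainder tends to zero, and $\sum_k\Gamma_k^{-1/\theta}<\infty$ almost surely. So $\zeta^K$ converges in $\ell^1$ to $(\Gamma_k^{-1/\theta}/\sum_j\Gamma_j^{-1/\theta})_{k\ge1}$, which has law $\mathrm{PD}(\theta,0)$. (This limit is a case of \cite[Theorem 2]{CP10}.) Tightness follows.

(ii) The remainder is bounded, and so is $\sum_{j\le k}\Gamma_j^{-1}-\log k$. Hence
\[
S_k(\zeta^K)=\frac{\log k+O(1)}{\log K+O(1)}\qquad(k\le d),
\]
with random bounds that do not depend on $k$ or $K$. So $\log\mathcal N_q(\zeta^K)=q\log K+O(1)$.

(iii) By the law of large numbers, the empirical law of the coordinates of $K\zeta^K$ converges to $\pi_\theta$, together with its first moment. Under $\pi_\theta$, the top fraction $z\le\frac12$ of the population holds the fraction $\frac{\theta+1}{2\theta}(2z)^{1-1/\theta}$ of the stakes. Setting this equal to $q$ gives the limit.
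\end{proof}

For protocol design, the condition $\theta>1$ caps inflation at $\rho<\sqrt{2c\lambda}$. The cap does not involve $K$, and it is mild when blocks are frequent. The capacity must keep pace with the supply, however. If $\overline\nu$ is a fixed number of coins, then $c(t)\to0$. Since $D\le1$, \eqref{eq:H} then gives $\E H(Y(t))\to1$ for every market.

\subsection{The discrete protocol}

The threshold is also visible without the diffusion approximation. Fix $\varepsilon\in(0,1)$ and $\kappa>0$. In round $i$, the participants trade from $y(i)\in\Delta$ to some $z(i)\in\Delta$, chosen from the past, with $|z_k(i)-y_k(i)|\le\kappa$. Then participant $k$ wins with probability $z_k(i)$, in which case $y(i+1)=(1-\varepsilon)z(i)+\varepsilon e_k$, where $e_k$ is the $k$th unit vector. Since $c=\lambda\kappa$ and $\sigma^2=\lambda\varepsilon^2$, here $\theta=2\kappa/\varepsilon^2$.

\begin{proposition}
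\label{prop:urn}
\begin{itemize}[itemsep=3pt]
\item[(i)] Under every trading rule, $\liminf_{i\to\infty}\E H(y(i))\ge1-\theta$.
\item[(ii)] Let $\theta>1$ and $0<\gamma<1\wedge(\theta-1)$. If $z(i)$ is obtained from $y(i)$ by the clipping map of its empirical law, then
\[
\limsup_{I\to\infty}\frac1I\sum_{i<I}\E H(y(i))\le C(\theta,\gamma)\,\big(K^{-\gamma}+\varepsilon^\gamma\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
We have $H(z(i))\ge H(y(i))-2\kappa$ and
\begin{equation}
\label{eq:Hd}
1-\E H(y(i+1))=(1-\varepsilon^2)\big(1-\E H(z(i))\big).
\end{equation}
These imply (i).

For (ii), let $f(x):=x^{2+\gamma}$, $F(y):=\sum_kf(y_k)$ and $z:=z(i)$. The clipping level $m$ is a median of $z$, so $m\le2/K$. Every participant with $z_k>m$ has sold $\kappa$. By convexity,
\[
F(z)-F(y(i))\le\sum_kf'(z_k)(z_k-y_k(i))\le-\kappa\sum_kf'(z_k)+2\kappa Kf'(2/K).
\]
The lottery changes $z_k$ by a centered variable $\eta$ with $\E\eta^2\le\varepsilon^2z_k$ and $\E|\eta|^{2+\gamma}\le\varepsilon^{2+\gamma}z_k$. The second-order Taylor remainder of $f$ is at most $|\eta|^{2+\gamma}$. Therefore
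\[
\E F(y(i+1))-\E F(y(i))\le-\frac{(2+\gamma)(\theta-1-\gamma)}{2}\,\varepsilon^2\,\E\sum_kz_k^{1+\gamma}+C\varepsilon^2(K^{-\gamma}+\varepsilon^\gamma).
\]
Sum over $i$, and use $0\le F\le1$, $H(z)\le\sum_kz_k^{1+\gamma}$ and \eqref{eq:Hd}.
\end{proof}

\section{Market Equilibrium}
\label{sc5}

We now let the participants choose their own trades, taking the price as given. The stake relative to the average, $KY_k$, has drift bounded by $Kc$ and variance rate $K\sigma^2x(1-x/K)$ at level $x$. To model a continuum of participants, we hold $Kc$ and $K\sigma^2$ fixed, rename them $c$ and $\sigma^2$, and drop the term $x/K$. This leaves $\theta$ unchanged.

A \emph{plan} is a weak solution of
\begin{equation}
\label{eq:xi}
d\xi=u\,dt+\sigma(t)\sqrt{\xi}\,dB,\qquad\xi\ge0,\quad|u(t)|\le c(t),\quad\E\xi(0)=1,
\end{equation}
with $u$ progressively measurable. The law $\mu_t$ of $\xi(t)$ is the stake distribution. Every plan satisfies $\E|\xi(t)-\xi(s)|\le C|t-s|^{1/2}$ on bounded time intervals. A plan is \emph{clearing} if $\E u(t)=0$ for a.e.\ $t$.

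Put $D(\mu):=\min_m\int|x-m|\,d\mu$. As in Section \ref{sc2}, a clearing plan satisfies $\E(u\xi)\ge-cD(\mu_t)$. We call it a \emph{median plan} if equality holds for a.e.\ $t$. This means that $u=-c\,\sgn(\xi-m(t))$ whenever $\xi\neq m(t)$, where $m(t)$ is a median of $\mu_t$. A clearing plan with finite initial variance also satisfies
\begin{equation}
\label{eq:second}
\frac{d}{dt}\E\xi^2=\sigma^2+2\E(u\xi).
\end{equation}

Let $\overline N(t)$ be the average stake, a positive continuous function. When the discount rate $\beta$ is at least the risk-free rate, the consumption-investment objective of \cite[Section 3]{TY} reduces to the utility of holding stakes less the cost of buying them. In our variables it is
\begin{equation}
\label{eq:J}
J_p(\xi,u):=\E\Big[\int_0^T\big(\ell_t(\xi(t))-p(t)u(t)\big)dt+h_T(\xi(T))\Big],
\end{equation}
where $\ell_t(x):=e^{-\beta t}\ell(\overline N(t)x)$ and $h_T(x):=e^{-\beta T}h(\overline N(T)x)$. The \emph{price} $p(t)=e^{-\beta t}\overline N(t)P(t)$ is a deterministic integrable function, $P(t)$ being the price of one coin. An \emph{equilibrium} is a price $p$ together with a clearing plan that maximizes $J_p$ among all plans with the same initial law.

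\subsection{Existence and uniqueness}

\begin{theorem}
\label{thm:eq}
Let the initial law $\mu_0$ have mean one and finite variance.
\begin{itemize}[itemsep=3pt]
\item[(i)] A median plan exists, and all median plans have the same marginal laws $\mu_t^*$. If $(\mu'_t)$ are the marginal laws of any clearing plan with $\mu_0\cx\mu'_0$, then $\mu_t^*\cx\mu'_t$ for all $t$.
\item[(ii)] Let $\ell,h$ be concave, nondecreasing and Lipschitz on $\R_+$. For all $T$ and $\beta$, there is a bounded price $p\ge0$ at which every median plan is an equilibrium.
\item[(iii)] If moreover $\ell$ is strictly concave, then every equilibrium plan is a median plan on $[0,T]$.
\end{itemize}
\end{theorem}

In the setting of (iii), preferences affect the price but have no effect on the stake distribution. By (i), that distribution has the best Lorenz curve that clearing and capacity allow, at every date. The Lipschitz condition is automatic for concave increasing utilities in $\mathcal C^1(\R_+)$. The theorem rests on the following lemma.

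\begin{lemma}
\label{lem:price}
There is a median plan $(\xi^*,u^*)$ with initial law $\mu_0$ that has the following property. For all $T,\beta,\ell,h$ as in Theorem \ref{thm:eq}(ii), there is a bounded price $p\ge0$ such that $J_p(\xi,u)\le J_p(\xi^*,u^*)$ for every plan whose initial law $\mu_0'$ satisfies $\mu_0\cx\mu_0'$.
\end{lemma}

\begin{proof}
We allow trading only at the dates $t_j=j\delta$, and then let $\delta\to0$. Put $c_j:=\int_{t_j}^{t_{j+1}}c\,dt$.

{\bf Step 1}: the plan. Let $\xi_0$ have law $\mu_0$. Given $\xi_j$, let $\Phi_j$ be the clipping map of its law with $\kappa=c_j$, and let $m_j$ be its level. On $[t_j,t_{j+1})$, let $\xi^\delta$ follow \eqref{eq:xi} with $u=0$, starting from $\Phi_j(\xi_j)$. Set $\xi_{j+1}:=\xi^\delta(t_{j+1}-)$.

The cumulative trade $U^\delta$ has mean zero, and its jump at $t_j$ is at most $c_j$ in size. Also $\E\sup_{t\le T}\xi^\delta(t)^2$ is bounded uniformly in $\delta\le1$, for each $T$. So, along a sequence $\delta\to0$, the pair $(\xi^\delta,U^\delta)$ converges in law to $(\xi^*,\int_0^\cdot u^*dt)$, where $(\xi^*,u^*)$ is a clearing plan. Since $\Phi_j$ preserves the mean,
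\[
\E\big[\xi_j(\Phi_j(\xi_j)-\xi_j)\big]=-\E\big[|\xi_j-m_j|\,(|\xi_j-m_j|\wedge c_j)\big]\le-c_jD(\mathrm{Law}\,\xi_j)+c_j^2 .
\]
Sum over $j$ and pass to the limit, using uniform integrability. This gives $\E\int_0^tu^*\xi^*ds\le-\int_0^tcD(\mu_s^*)\,ds$, so the limit is a median plan. No utility has entered its construction.

{\bf Step 2}: the lottery preserves concavity. Let $\mathcal U(L,\Lambda)$ be the set of concave $f\in\mathcal C^1(\R_+)$ such that $0\le f'\le L$ and $f'$ is $\Lambda$-Lipschitz. Let $Q_{s,t}$ be the transition operator of \eqref{eq:xi} with $u=0$, which is Feller's diffusion, and put $b:=\frac12\int_s^t\sigma^2$. If $b=0$, then $Q_{s,t}$ is the identity. Otherwise $Q_{s,t}f(x)=\E f(b\Gamma_\Pi)$, where $\Pi$ is an independent Poisson variable with mean $x/b$.

Differentiate in $x$, and use $\E f(z+bE_1)-f(z)=b\,\E f'(z+bE_1)$. We obtain
\[
(Q_{s,t}f)'(x)=\E f'(b\Gamma_{\Pi+1}),\qquad(Q_{s,t}f)''(x)=\E f''(b\Gamma_{\Pi+2}).
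\]
So $Q_{s,t}$ preserves $\mathcal U(L,\Lambda)$, and $|(Q_{s,t}f)'(x)-f'(x)|\le\Lambda(\sqrt{2bx}+b)$.

For any plan and any $f\in\mathcal U(L,\Lambda)$,
\[
\E f(\xi(t))=\E Q_{s,t}f(\xi(s))+\E\int_s^tu(r)\,(Q_{r,t}f)'(\xi(r))\,dr .
\]
This is It\^o's formula for smooth $f$, and it follows by mollification in general. Write $Q_j:=Q_{t_j,t_{j+1}}$ and $v_j:=\int_{t_j}^{t_{j+1}}u\,dt$. The derivative estimate above and $\E|\xi(r)-\xi(t_j)|\le C\sqrt\delta$ give
\begin{equation}
\label{eq:step}
\E f(\xi(t_{j+1}))=\E\big[Q_jf(\xi(t_j))+v_j\,(Q_jf)'(\xi(t_j))\big]+O(\delta^{3/2}),
\end{equation}
uniformly over $f\in\mathcal U(L,\Lambda)$ and $t_{j+1}\le T$.

{\bf Step 3}: the price. Assume first that $\ell'$ and $h'$ are Lipschitz. Let $I:=\lfloor T/\delta\rfloor$ and $V_I:=h_T$. For $j<I$, define backward
\begin{gather*}
G_j:=Q_jV_{j+1},\qquad p_j:=G_j'(m_j),\\
V_j(x):=\delta\,\ell_{t_j}(x)+G_j(\Phi_j(x))-p_j\big(\Phi_j(x)-x\big).
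\end{gather*}
Considering $|x-m_j|<c_j$ and $|x-m_j|>c_j$ separately shows that $V_j'=\delta\,\ell_{t_j}'+G_j'\circ\Phi_j$. By Step 2 and Lemma \ref{lem:clip}, all the $V_j$ and $G_j$ lie in one class $\mathcal U(L,\Lambda)$ that does not depend on $\delta$. In particular $0\le p_j\le L$. The constant $L$ depends on $\ell$ and $h$ only through their Lipschitz constants.

We claim that, for $x\ge0$ and $|v|\le c_j$,
\begin{equation}
\label{eq:opt}
\delta\,\ell_{t_j}(x)+G_j(x)+v\big(G_j'(x)-p_j\big)\le V_j(x)+\Lambda c_j^2 .
\end{equation}
Let $g(x):=G_j(x)-p_jx$, a concave function with a maximum at $m_j$. The claim reads $g(x)+vg'(x)\le g(\Phi_j(x))+\Lambda c_j^2$. If $|x-m_j|\ge c_j$, then $g(\Phi_j(x))\ge g(x)+c_j|g'(x)|-\Lambda c_j^2/2$. If $|x-m_j|<c_j$, then $g(\Phi_j(x))\ge g(x)$ and $|g'(x)|\le\Lambda c_j$. This proves \eqref{eq:opt}.

Combine \eqref{eq:step} for $f=V_{j+1}$ with \eqref{eq:opt}, and sum over $j$. Let $p^\delta$ equal $p_j$ on $[t_j,t_{j+1})$ and zero after $t_I$. Then
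\[
J_{p^\delta}(\xi,u)\le\int V_0\,d\mu_0'+O(\sqrt\delta)\le\int V_0\,d\mu_0+O(\sqrt\delta),
\]
since $V_0$ is concave. Since each $\Phi_j$ preserves the mean,
\[
\int V_0\,d\mu_0=\E\Big[\delta\sum_{j<I}\ell_{t_j}(\xi_j)+h_T(\xi_I)\Big]\longrightarrow J_0(\xi^*,u^*).
\]
Let $p$ be a weak$^*$ limit point of $p^\delta$ in $L^\infty[0,T]$. The price enters \eqref{eq:J} only through $\int p\,\E u\,dt$. Hence $J_p(\xi,u)\le J_0(\xi^*,u^*)=J_p(\xi^*,u^*)$.

For general $\ell$ and $h$, replace each by its average over $[x,x+\epsilon]$. These averages have Lipschitz derivatives and converge uniformly as $\epsilon\to0$. The plan $\xi^*$ is unchanged and the prices remain in $[0,L]$, so one more weak$^*$ limit finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
The payoff of a clearing plan does not depend on the price, and is determined by the marginal laws. We also use the following consequence of Strassen's theorem and Jensen's inequality: if $\mu\cx\mu'$ and some strictly convex function has the same finite integral under both, then $\mu=\mu'$.

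(i) Apply Lemma \ref{lem:price} with $\ell=0$ and $h_T(x)=x\wedge a$. It gives $\int(x\wedge a)\,d\mu_T'\le\int(x\wedge a)\,d\mu_T^*$ for all $a$ and $T$. Both means are one, so $\mu_T^*\cx\mu'_T$.

Suppose now that $(\mu_t')$ comes from a median plan with initial law $\mu_0$. Since $D$ is increasing in the convex order, \eqref{eq:second} gives $\int x^2d\mu_t'\le\int x^2d\mu_t^*$. Hence $\mu_t'=\mu_t^*$.

(ii) This follows from Lemma \ref{lem:price} and (i).

(iii) Let $(p,\xi,u)$ be an equilibrium. Then $J_0(\xi,u)=J_p(\xi,u)\ge J_p(\xi^*,u^*)=J_0(\xi^*,u^*)$. By (i) and the strict concavity of $\ell$, the law of $\xi(t)$ is $\mu_t^*$ for a.e.\ $t\le T$, and hence for all $t\le T$. Now \eqref{eq:second} gives $\E(u\xi)=\E(u^*\xi^*)=-cD(\mu_t^*)$ for a.e.\ $t\le T$.
\end{proof}

\subsection{Long-run inequality}

The laws $\mu_t^*$ do not depend on the horizon, so we may let $t\to\infty$. The Gini coefficient of a law $\mu$ with mean one is $\mathrm{Gini}(\mu):=1-\int_0^\infty\mu((x,\infty))^2dx$.

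\begin{theorem}
\label{thm:gini}
Let $c,\sigma>0$ be constant, let $\theta=2c/\sigma^2$, and let $\mu_0$ have mean one and finite variance.
\begin{itemize}[itemsep=3pt]
\item[(i)] If $\theta\le1$, then $\mu_t^*\to\delta_0$ weakly and $\mathrm{Gini}(\mu_t^*)\to1$. The same holds for every clearing plan.
\item[(ii)] If $\theta>1$, then $\mu_t^*\to\pi_\theta$ weakly and $\mathrm{Gini}(\mu_t^*)\to3\theta/(4\theta^2-1)$.
\end{itemize}
\end{theorem}

\begin{proof}
First consider a median plan $(\xi,u)$ started from $\delta_1$, with marginal laws $\mu_t^\circ$. Every law of mean one dominates $\delta_1$ in the convex order. Applying Theorem \ref{thm:eq}(i) to a time shift of this plan gives $\mu^\circ_t\cx\mu^\circ_{t+s}$. So $\int(a-x)^+d\mu_t^\circ$ increases in $t$ for each $a$. Hence $\mu^\circ_t$ converges weakly to a law $\mu_\infty$ of mean at most one.

Let $\tau$ be independent and uniform on $[0,1]$. Let $(\xi_\infty,u_\infty)$ be a limit in law of $(\xi(t+\tau),u(t+\tau))$ along some sequence $t\to\infty$, and put $b(x):=\E(u_\infty\mid\xi_\infty=x)$. It\^o's formula on $[t,t+1]$ gives, in the limit,
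\[
\int\Big(bf'+\frac{\sigma^2}2xf''\Big)d\mu_\infty=0\qquad\text{whenever }f'\in\mathcal C_c^\infty((0,\infty)).
\]
That is, $\frac{\sigma^2}{2}(x\mu_\infty)'=b\mu_\infty$ in distributions on $(0,\infty)$. Since $|b|\le c$, the law $\mu_\infty$ has a locally Lipschitz density there, which is either identically zero or everywhere positive.

In the first case $\mu_\infty=\delta_0$. In the second, $\mu_\infty$ has a unique median $m$, and the medians of $\mu_t^\circ$ converge to it. Hence $b(x)=c\,\sgn(m-x)$ a.e. The density is then proportional to $x^{-\theta-1}$ on $(m,\infty)$, which forces $m>0$, and it is a multiple of \eqref{eq:pi} on all of $(0,\infty)$. Since $\mu_\infty((m,\infty))=\frac12$, the multiple is one. Thus $\mu_\infty$ is either $\delta_0$ or has density \eqref{eq:pi} for some $m>0$.

(i) For $\theta\le1$, the density \eqref{eq:pi} has infinite mean, so $\mu_\infty=\delta_0$. For any clearing plan, Theorem \ref{thm:eq}(i) gives $\int(x\wedge1)\,d\mu_t\le\int(x\wedge1)\,d\mu_t^\circ\to0$.

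(ii) For $\theta>1$, consider the one-dimensional diffusion
\begin{equation}
\label{eq:eta}
d\eta=c\,\sgn(m_\theta-\eta)\,dt+\sigma\sqrt\eta\,dB .
\end{equation}
Near zero it is a rescaled squared Bessel process of dimension $2\theta>2$, so zero is an entrance boundary. Its normalized speed measure is $\pi_\theta$, and it is ergodic and stochastically monotone. Its stationary version is a clearing plan, so $\mu_t^\circ\cx\pi_\theta$. The laws $\mu_t^\circ$ are therefore uniformly integrable. So $\mu_\infty$ has mean one, and $\mu_\infty=\pi_\theta$.

Now take a general $\mu_0$. We have $\mu_t^\circ\cx\mu_t^*$, so \eqref{eq:second} gives
\[
2c\int_0^\infty\big(D(\mu_t^*)-D(\mu_t^\circ)\big)dt\le\operatorname{Var}(\mu_0).
\]
The integrand is nonnegative. It is also uniformly continuous, because clearing plans satisfy $\E|\xi(t)-\xi(s)|\le c|t-s|+\sigma|t-s|^{1/2}$. So it tends to zero. If $m(t)$ is a median of $\mu_t^*$, then
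\[
\int|x-m(t)|\,d\mu_t^\circ\le D(\mu_t^*)\longrightarrow D(\pi_\theta),
\]
and therefore $m(t)\to m_\theta$.

Consequently, every limit in law of the tight family $\xi^*(t+\cdot)$, as $t\to\infty$, solves \eqref{eq:eta}. (The drift at $m_\theta$ is immaterial, since by the occupation time formula the limit spends no time there.) So each limit point of $\mu_t^*$ is, for every $s$, the law of $\eta(s)$ under some initial law of mean at most one. By ergodicity and monotonicity, these laws converge to $\pi_\theta$ as $s\to\infty$, uniformly over such initial laws. Hence $\mu_t^*\to\pi_\theta$.

Finally, $\mu_t((x,\infty))\le1\wedge x^{-1}$, so the Gini coefficients converge by dominated convergence. In case (ii) the limit is
\[
1-m_\theta\Big(\frac{\theta}{\theta+1}+\frac{\theta}{4\theta^2-1}\Big)=\frac{3\theta}{4\theta^2-1}.\qedhere
\]
\end{proof}

\subsection{A special case: no lottery noise}

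When $\sigma\equiv0$, no continuum is needed. Return to $K$ participants with initial shares $y\in\Delta$. An equilibrium is now a price together with trading paths that sum to zero, each of them optimal for its owner subject to the capacity and to $X_k\ge0$. For $s\ge0$, let $y^s$ be the image of $y$ under the clipping map with $\kappa=s$:
\[
y_k^s:=y_k+[m-y_k]_s,\qquad\text{with $m$ chosen so that }\sum_ky_k^s=1 .
\]
Each coordinate is monotone in $m$, so $y^s$ does not depend on which such $m$ is chosen.

\begin{corollary}
\label{coro:det}
Let $\sigma\equiv0$, and let the $K$ participants share $\beta$ and utilities $\ell,h$ as in Theorem \ref{thm:eq}(ii). Then
\[
X_k(t)=N(t)\,y_k^{s(t)},\qquad s(t):=\int_0^t\frac{\overline\nu(r)}{N(r)}\,dr,
\]
is an equilibrium allocation, and it is the only one if $\ell$ is strictly concave. All its stakes are equal at time $t$ if and only if $s(t)\ge\max_k|y_k-\frac1K|$.
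\end{corollary}

\begin{proof}
Let $s,r>0$, and let $m$ be the level defining $y^s$. Since $m$ is a median of $y^s$, the sum $\sum_k[m'-y_k^s]_r$ is nonpositive at $m'=m-r$ and nonnegative at $m'=m+r$. So it vanishes at some $m'$ with $|m'-m|\le r$. For such $m'$, clipping toward $m$ by $s$ and then toward $m'$ by $r$ is the same as clipping toward $m'$ by $s+r$. Hence $|y_k^{s+r}-y_k^s|\le r$, and the capacity is respected.

A participant with $y_k^s\ne m$ has moved by exactly $s$ toward $m$, and so has traded at full capacity throughout. Thus $\xi(t):=Ky_k^{s(t)}$, with $k$ uniformly random, is a median plan. At the price given by Theorem \ref{thm:eq}(ii), no participant has a better path, since substituting it would improve the plan.

Any equilibrium maximizes total utility over the convex set of feasible clearing paths. This gives uniqueness when $\ell$ is strictly concave. The last assertion is immediate from the formula for $y^s$.
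\end{proof}

The integral $s(t)$ also governs the stake-hoarding problem of \cite[Section 3.1]{TY}, where a participant buying at full capacity reaches monopoly when $s(t)=1-y_k$. A reward schedule that keeps $s(\infty)$ small guards against such a buyer. By Corollary \ref{coro:det}, it also keeps a competitive market from removing the initial inequality.

\section{Conclusion}
\label{sc6}

In the diffusion model with a common trading capacity, the median rule minimizes the stakes of every top coalition at all times. This gives an exact limit on the decentralization that trading can achieve, with a phase transition at $\theta=1$ when the parameters are constant. Price takers with common concave utilities follow the same rule in equilibrium.

Three problems are left open. With lottery noise, our equilibrium is for a continuum, and we do not treat the Nash equilibria of finitely many participants who move the price. With unequal or convex utilities, Theorem \ref{thm:main} still bounds the outcome but does not identify it. And if the capacity grows with a participant's holding, the constraint \eqref{eq:feas} changes, so the threshold would have to be re-examined.

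\end{document}
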